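# Iterated Information Projections on Infinite Spaces: Counterexamples and a Repair by Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative scaling and related methods fit a distribution to several sets of constraints by cycling through the information projections onto those sets. On a finite sample space, Csiszár proved in 1975 that the iterates for linear constraints converge to the projection onto the intersection, provided some feasible distribution has finite relative entropy. We show that this theorem is false on countably infinite spaces. It fails for two families of bounded features, even when the solution differs from the starting point in one parameter, and Dykstra's procedure fails on the same instance. We then characterize the possible trajectories: subject to density bounds, a sequence of distributions is a marginal of such an iteration exactly when its successive divergences are summable. Finally, we consider multiplying the log-density by $1-\lambda_n$ before sweep $n$. This iteration converges on every measurable space, for all closed convex constraints of finite entropy, if and only if $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. With bounded dual potentials, it has a dimension-free $O(1/n)$ rate.

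## 1 Introduction

Many learning problems ask for the distribution that is closest in Kullback–Leibler (KL) divergence to a reference measure among those satisfying given constraints. This distribution is the information projection, or I-projection. It underlies maximum entropy modeling [1, 2], boosting [3], entropic optimal transport [4], and distributional control of language models [5]. When the constraints split into tractable groups, a standard method is to project onto one group at a time.

The justification for this method is Csiszár's theorem [6, Theorem 3.2]. On a finite space, cyclic projection onto linear families converges to the I-projection onto their intersection whenever a feasible distribution has finite divergence from the reference. Dykstra [7] added a correction that handles convex constraints on finite spaces; see also [8].

Spaces of strings and of real vectors are infinite, and there the theory is less complete. Marginal constraints have received the most attention. The two-marginal case is studied in [9–11], and several push-forward constraints in [12, 13]. Results for other constraints impose further hypotheses. Bhattacharya [14] treats convex sets under conditions on the iterates. Eckstein and Lakhal [15] obtain exponential rates for general linear constraints under boundedness conditions and closedness of a sum of function spaces. Martingale constraints are treated in [16] under compactness and regularity conditions. To our knowledge, it has remained open whether finite divergence alone suffices for general linear families.

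The Hilbert space analogy suggests that it should. Alternating projections onto two closed subspaces always converge in norm to the correct point [17]. The known failures of norm convergence use nonlinear convex sets [18], or at least three subspaces visited irregularly [19].

We show that the analogy breaks down, and we determine how much weight decay restores convergence. Our contributions are:

- an explicit log-linear model on a countable space for which the procedures of Csiszár and Dykstra remove an arbitrarily small part of the initial error;
- a characterization of the trajectories of alternating I-projections, which yields wrong limits, oscillation, and escape of mass;
- a necessary and sufficient condition on a weight decay schedule for convergence on all closed convex constraints, with no regularity hypothesis;
- a dimension-free rate under bounded dual potentials, a setting in which the iteration without decay has no uniform rate.

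Section 2 states the problem and recalls the facts we use. Section 3 constructs the counterexamples, and Section 4 analyzes weight decay. Section 5 gives two examples, and Section 6 concludes.

## 2 Background on Information Projections

### 2.1 Notation and Problem Statement

Let $X$ be a measurable space. We write $D(P\|Q)$ for the KL divergence and $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Pinsker's inequality reads $d_{\rm TV}\le\sqrt{D/2}$.

A *constraint set* is a convex set of probability measures that is closed in total variation. A *linear family* is a constraint set of the form
$$
L=\Big\{P:\int g\,dP=0\ \text{ for all } g\in\mathcal G\Big\},
$$
where $\mathcal G$ is a collection of bounded measurable functions, called *features*. The I-projection $\Pi_CG$ of $G$ onto $C$ is the minimizer of $D(\cdot\|G)$ over $C$.

Fix a reference probability measure $R$ and constraint sets $C_1,\dots,C_k$ with intersection $C$. We always assume
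$$
V:=\inf_{P\in C}D(P\|R)<\infty, \tag{1}
$$
and we write $P^*=\Pi_CR$. *Cyclic projection* is the iteration
$$
Q_0=R,\qquad Q_t=\Pi_{C_i}Q_{t-1}\quad\text{for } i\equiv t \pmod k. \tag{2}
$$
The question is whether (1) implies $Q_t\to P^*$ when all the $C_i$ are linear families.

We also study a variant with a schedule $\lambda_n\in[0,1]$. Starting from $S_0=R$, sweep $n$ computes
$$
\frac{dG_n}{dR}=\frac1{\zeta_n}\Big(\frac{dS_{n-1}}{dR}\Big)^{1-\lambda_n},
\qquad
S_n=\Pi_{C_{k_n}}\cdots\Pi_{C_1}G_n. \tag{3}
$$
Here $\zeta_n$ is a normalizing constant, $0^0=1$, and $k_n=k$. In (3) we also allow countably many sets, in which case $k_n$ is any sequence of positive integers tending to infinity.

For a log-linear model over $R$, the first step of (3) multiplies all weights by $1-\lambda_n$, so we call it *weight decay*. If $k$ is finite and $\lambda_n\equiv0$, then $S_n=Q_{kn}$.

### 2.2 Existence and Identification of Projections

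**Theorem 2.1 (Csiszár [6, Theorems 2.1 and 2.2]).** *If a constraint set $C$ contains a measure of finite divergence from $G$, then $\Pi_CG$ exists, is unique, and satisfies*
$$
D(P\|G)\ge D(P\|\Pi_CG)+D(\Pi_CG\|G)\qquad\text{for all }P\in C. \tag{4}
$$

Applying (4) repeatedly with $P=P^*$ shows that (2) is well defined and that
$$
\sum_{t\ge1}D(Q_t\|Q_{t-1})\le V. \tag{5}
$$
The following standard criterion identifies the projections in our examples.

**Lemma 2.2.** *Let $Q$ belong to a linear family $L$. Suppose $dQ/dG=e^{h+\delta}$, where $\delta$ is a constant and $h$ is a finite linear combination of features of $L$. Then $Q=\Pi_LG$.*

*Proof.* Since $h$ is bounded and has mean zero on $L$, we have $D(P\|G)=D(P\|Q)+\delta$ for all $P\in L$. ∎

## 3 Failure of Cyclic Projection on Infinite Spaces

### 3.1 An Explicit Log-Linear Counterexample

Coordinate descent can stall on a nonsmooth convex objective that couples neighboring variables, as it does for the fused lasso [20]. Our first construction reproduces this effect with infinitely many smooth exponential terms.

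**Theorem 3.1 (Stalling).** *Let $0<\varepsilon<1/4$. There are a countable space, a reference $R$, and linear families $L_1,L_2$ satisfying (1) with the following properties.*

1. *The features of each family have finite, pairwise disjoint supports.*
2. *$\log(dP^*/dR)$ is a constant plus a multiple of a single feature.*
3. *$V\ge\log(2/(3\varepsilon))$, and for every $t\ge0$,*
$$
d_{\rm TV}(Q_t,P^*)\ge\tfrac12-2\varepsilon,\qquad D(P^*\|Q_t)\ge V-2\varepsilon .
$$

We describe the model for arbitrary $a\ge1$ and $\varepsilon\in(0,1)$. Let $X=\{u_j,v_j:j\ge0\}$, and put
$$
M_0=1,\qquad M_j=2^{j+1}(a+j)/\varepsilon\quad(j\ge1).
$$
Define a finite measure $m$ and features $g_j$ by
$$
m(u_j)=2^{-j-1},\qquad m(v_j)=2^{-j}/M_j,\qquad
g_j=M_j\mathbf 1_{v_j}-M_{j+1}\mathbf 1_{v_{j+1}}-\mathbf 1_{u_j}.
$$
The family $L_1$ has the features with odd $j$, and $L_2$ has those with even $j$. For finitely supported $\theta=(\theta_j)_{j\ge0}$, let $P_\theta=m\exp(\sum_j\theta_jg_j)/Z(\theta)$. With the convention $\theta_{-1}=0$,
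$$
Z(\theta)=\sum_{j\ge0}\Big(\frac{2^{-j}}{M_j}e^{M_j(\theta_j-\theta_{j-1})}+2^{-j-1}e^{-\theta_j}\Big),
\qquad 2<Z(0)<3 .
$$
The reference is $R=P_{\theta^0}$ with $\theta^0=(a,0,0,\dots)$. Since $\int g_j\,dm=0$ for every $j$, Lemma 2.2 gives $P^*=P_0$. Moreover,
$$
D(P^*\|P_\theta)=\log\big(Z(\theta)/Z(0)\big). \tag{6}
$$

The constraint $\int g_j\,dP_\theta=0$ says that $\partial Z/\partial\theta_j=0$. Equivalently, $\theta_j$ is a root of
$$
\Psi_j(s)=2e^{M_j(s-\theta_{j-1})}-e^{M_{j+1}(\theta_{j+1}-s)}-e^{-s}.
$$
This function increases strictly from $-\infty$ to $\infty$, and its root is $0$ when $\theta_{j-1}=\theta_{j+1}=0$. By Lemma 2.2, projecting $P_\theta$ onto $L_i$ replaces each $\theta_j$ with $j\equiv i\pmod2$ by this root. The new vector is finitely supported, and $Z$ does not increase.

Informally, $v_j$ is a wall that keeps $\theta_j$ below $\theta_{j-1}$, while $u_j$ pushes $\theta_j$ upward. The first projection lifts $\theta_1$ to just below $\theta_0$, which then cannot descend. Before $\theta_1$ is revisited, $\theta_2$ has risen beneath it, and so on. The next lemma makes this precise. It includes weight decay for use in Section 4.3.

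**Lemma 3.2.** *Run (3) on this instance. Let $\theta^t$ be the parameter after $t$ projections, and put $z_t=a\prod_{n\le\lceil t/2\rceil}(1-\lambda_n)$. Then $\theta^t_0\ge z_t-\varepsilon$ for all $t\ge0$.*

*Proof.* Let $\eta_j=\sum_{i=1}^j(a+i)/M_i$, so that $0\le\eta_j<\varepsilon/2$. We prove by induction on $t$ that

- (I) $\theta^t_j=0$ for $j>t$;
- (II) $\theta^t_t\ge z_t-\eta_t$;
- (III) $\theta^t_j\ge z_t-\varepsilon+\eta_j$ for $0\le j\le t$.

All three hold at $t=0$. Note that (II) implies the case $j=t$ of (III).

Weight decay maps $\theta$ to $(1-\lambda)\theta+\lambda\theta^0$. This preserves (I). It turns a lower bound $z-x$ with $x\ge0$ into the lower bound $(1-\lambda)z-x$. Hence, just before projection $t$, the statements for $t-1$ hold with $z_t$ in place of $z_{t-1}$. Projection $t$ changes only the coordinates $j\equiv t\pmod2$, and there are three cases.

If $j\ge t+2$, both neighbors vanish, so $\theta_j^t=0$.

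If $j=t$, take $s=z_t-\eta_t\le a$. By (II), $M_t(s-\theta_{t-1})\le-(a+t)$. Thus $\Psi_t(s)\le2e^{-a-1}-e^{-a}<0$, and the root exceeds $s$.

If $j\le t-2$, take $s=z_t-\varepsilon+\eta_j$. By (III),
$$
M_{j+1}(\theta_{j+1}-s)\ge a+j+1,\qquad M_j(s-\theta_{j-1})\le a+j .
$$
For $j=0$, the second inequality is simply $s\le a$. Thus $\Psi_j(s)\le2e^{a+j}-e^{a+j+1}<0$, and again the root exceeds $s$.

This completes the induction. The lemma is (III) with $j=0$. ∎

*Proof of Theorem 3.1.* Take $a=\log(2/\varepsilon)$ and $\lambda_n\equiv0$. Properties 1 and 2 hold by construction. Passing from $\theta=0$ to $\theta^0$ increases only the weight of $v_0$, so $Z(\theta^0)\le e^a+2\le e^{a+\varepsilon}$. Lemma 3.2 then gives
$$
e^{a-\varepsilon}\le e^{\theta_0^t}\le Z(\theta^t)\le Z(\theta^0)\le e^{a+\varepsilon}.
$$
Therefore $Q_t(v_0)\ge e^{-2\varepsilon}\ge1-2\varepsilon$, whereas $P^*(v_0)=1/Z(0)<1/2$. By (6), $D(P^*\|Q_t)\ge V-2\varepsilon$ and $V\ge a-\log3$. ∎

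By (6), this iteration is exact block coordinate ascent on the population log-likelihood of a well-specified log-linear model. The features can be rescaled into $[-1,1]$ without changing it. Had the first projection been onto $L_2$, it would have returned $P^*$ immediately.

### 3.2 A Characterization of the Possible Trajectories

Inequality (5) restricts how quickly the iterates can move. We now show that, for a marginal with suitably bounded densities, it is the only restriction.

**Theorem 3.3 (Prescribed trajectories).** *Let $q_0,q_1,\dots$ be probability measures on a measurable space $Y$. Suppose the densities $f_t=dq_t/dq_0$ satisfy $c\le f_t\le K_t$, where $c\in(0,1]$ and $K_t<\infty$. The following are equivalent.*

1. *$\sum_{t\ge1}D(q_t\|q_{t-1})<\infty$.*
2. *There are a countable set $W$, a reference $R$ on $Y\times W$, and two linear families satisfying (1), such that $Q_t$ has $Y$-marginal $q_t$ for every $t\ge0$.*

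*In that case the instance can be chosen so that $\log(dP^*/dR)$ is bounded and, for some probability measure $\mu$ on $W$,*
$$
L_1\cap L_2=\{q\otimes\mu: q\text{ arbitrary}\},\qquad P^*=q_0\otimes\mu,\qquad d_{\rm TV}(Q_t,q_t\otimes\mu)\to0 .
$$

In this instance the constraints leave the law of $y$ free, and the correct solution does not change it. The iteration nevertheless moves that law along the prescribed path.

The proof splits each iterate into its marginal and its dependence on an auxiliary variable. Dependence placed on a rare event cancels the contribution of the marginal to the relevant cross-entropies.

*Proof.* That 2 implies 1 follows from (5) and the data processing inequality. Assume 1. Fix versions of the $f_t$ that obey the bounds everywhere, with $f_0=1$.

**Step 1: Three-point distributions.** Let $U=(\frac13,\frac13,\frac13)$. For $T\ge0$, let $r\in(0,\frac13]$ solve $9r(\frac23-r)=e^{-3T}$. For such $T$ and for $\beta\in(0,\frac13]$, define
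$$
A(T)=\big(r,\tfrac23-r,\tfrac13\big),\qquad B(\beta)=(\beta,\beta,1-2\beta).
$$
The map $A$ is continuous, $r\ge e^{-3T}/6$, and direct calculation gives $D(U\|A(T))=T$. Bounding each divergence by the corresponding cross-entropy gives
$$
D(A(T)\|U)\le\log3,\qquad
D(B(\beta)\|A(T))\le3\beta T+\log6,\qquad
D(U\|B(\beta))\le\log\tfrac1\beta. \tag{7}
$$

**Step 2: The candidate iterates.** Put
$$
\tau_0=1+\sum_{t\ge1}D(q_t\|q_{t-1}),\qquad N_j=\tau_0+\log(K_j/c)\ge1 .
$$
For $j\ge0$, choose $w_j\in(0,1)$ so small that $\beta_j=w_j/(3N_j)$ satisfies
$$
w_j\big(4+\log(1/\beta_j)\big)\le2^{-j-1}. \tag{8}
$$
Set $w_{-1}=1-\sum_{j\ge0}w_j>0$. Let $W=\{-1,0,1,\dots\}\times\{1,2,3\}$ and $\mu=w\otimes U$. We write points of $Y\times W$ as $(y,j,\sigma)$ and call $j$ the *layer*.

For numbers $\tau_1,\tau_2,\ldots\in[0,\tau_0]$ to be chosen below, and for $j\ge0$, put
$$
T_j(y)=\frac{\tau_j+\log(f_j(y)/c)}{w_j},\qquad A_j(y)=A(T_j(y)),\qquad B_j=B(\beta_j).
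$$
Also put $B_{-1}=U$. Note that $0\le3\beta_jT_j\le1$.

Define $Q_t$ by giving $(y,j)$ the law $q_t\otimes w$ and giving $\sigma$ the conditional law
$$
A_t(y)\ \text{ on layer } t,\qquad B_{t-1}\ \text{ on layer } t-1,\qquad U\ \text{ on all other layers}.
$$
Set $R=Q_0$. By the chain rule, $\delta_t:=D(Q_t\|Q_{t-1})$ equals
$$
D(q_t\|q_{t-1})+w_t\!\int\! D(A_t\|U)\,dq_t+w_{t-1}\!\int\! D(B_{t-1}\|A_{t-1})\,dq_t+w_{t-2}D(U\|B_{t-2}).
$$
Each layer $j\ge0$ contributes three terms to $\sum_t\delta_t$. By (7) and (8), they total at most $2^{-j-1}$.

**Step 3: The choice of $\tau_t$.** We choose $\tau_1,\tau_2,\dots$ successively so that
$$
\tau_t+w_{t-1}D(U\|B_{t-1})+\sum_{i=1}^t\delta_i=\tau_0. \tag{9}
$$
This holds trivially for $t=0$. For $t\ge1$, the left side depends only on $\tau_0,\dots,\tau_t$, and it is continuous in $\tau_t$ by bounded convergence.

At $\tau_t=\tau_0$ the left side is at least $\tau_0$. At $\tau_t=0$ it is at most $(\tau_0-1)+\sum_{j\ge0}2^{-j-1}=\tau_0$, because each layer term occurs at most once. The intermediate value theorem supplies $\tau_t\in[0,\tau_0]$.

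**Step 4: Cross-entropies.** The log-density of $Q_t$ with respect to $q_0\otimes\mu$ is the bounded function
$$
\ell_t=\log f_t(y)+\mathbf 1_{j=t}\log\big(3A_t(y)_\sigma\big)+\mathbf 1_{j=t-1}\log\big(3(B_{t-1})_\sigma\big).
$$
For every probability measure $q$ on $Y$, equation (9) gives
$$
\int\ell_t\,d(q\otimes\mu)
=\int(\log f_t-w_tT_t)\,dq-w_{t-1}D(U\|B_{t-1})
=\log c-\tau_0+\sum_{i=1}^t\delta_i. \tag{10}
$$
This value does not depend on $q$.

The integral $\int\ell_t\,dQ_n$ has the same value whenever $n\notin\{t,t+1\}$. Indeed, $Q_n$ differs from $q_n\otimes\mu$ only in the conditional law of $\sigma$ on layers $n$ and $n-1$. The function $\ell_t$ depends on $\sigma$ only on layers $t$ and $t-1$. For the indices considered, these layers overlap only when $n=t-1$, and then only in layer $t-1$. There $\ell_t$ depends on $\sigma$ only through the event $\{\sigma=3\}$, which has probability $1/3$ under both $A_{t-1}(y)$ and $U$.

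Define $h_t=\ell_t-\ell_{t-1}-\delta_t$ for $t\ge1$. By the above, $h_t$ has mean zero under every $q\otimes\mu$ and under every $Q_n$ with $|n-t|\ge2$. It also has mean zero under $Q_t$, by the definition of $\delta_t$.

**Step 5: The two families.** For $i\in\{1,2\}$, let $L_i$ have the following features. Here $E\subseteq Y$ ranges over measurable sets, $l$ ranges over layers, and congruences are modulo 2.

- (a) $\mathbf 1_E(y)(\mathbf 1_{j=l}-w_l)$ for all $l$;
- (b) $\mathbf 1_E(y)\mathbf 1_{j=l}(\mathbf 1_{\sigma=3}-\frac13)$ for $l\equiv i$;
- (c) $\mathbf 1_E(y)\mathbf 1_{j=l}(\mathbf 1_{\sigma=1}-\mathbf 1_{\sigma=2})$ for $l\not\equiv i$;
- (d) $h_t$ for $t\ge1$ with $t\equiv i$.

Let $t\ge1$ and $t\equiv i$. Then $Q_t$ satisfies (a)–(c) by construction and (d) by Step 4. Since $dQ_t/dQ_{t-1}=e^{h_t+\delta_t}$, Lemma 2.2 gives $Q_t=\Pi_{L_i}Q_{t-1}$.

On $L_1\cap L_2$, the features (a) force $(y,j)$ to have a law $q\otimes w$. The features (b) and (c) together force $\sigma$ to be conditionally uniform. Conversely, every $q\otimes\mu$ lies in both families by Step 4. By (10),
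$$
D(q\otimes\mu\|R)=D(q\|q_0)+\tau_0-\log c .
$$
Hence (1) holds, $P^*=q_0\otimes\mu$, and $\log(dP^*/dR)=-\ell_0$ is bounded. Finally, $d_{\rm TV}(Q_t,q_t\otimes\mu)\le w_t+w_{t-1}\to0$. ∎

Summability can always be arranged by moving slowly, a device also used in the Hilbert space constructions [18, 19].

**Corollary 3.4 (Modes of failure).** *Let $0<\varepsilon<1/2$. Each of the following occurs for two linear families on a countable space, with $\log(dP^*/dR)$ bounded.*

1. *$Q_t$ converges in total variation to a feasible measure at distance $1-2\varepsilon$ from $P^*$.*
2. *For some event $E$, $\liminf_tQ_t(E)\le\varepsilon$ and $\limsup_tQ_t(E)\ge1-\varepsilon$.*
3. *For every finite set $F$, $\limsup_tQ_t(F)\le\varepsilon$.*

*Proof.* For 1, take $Y=\{0,1\}$, $q_0=(1-\varepsilon,\varepsilon)$, and $q_t=(\varepsilon,1-\varepsilon)$ for $t\ge1$.

For the other parts, let $p_0=q_0,p_1,p_2,\dots$ have bounded densities with respect to $q_0$, all at least $c$. Let $b_s$ be the supremum distance between the densities of $p_s$ and $p_{s+1}$. Move from $p_s$ to $p_{s+1}$ in $n_s$ equal linear steps. Since KL divergence is at most $\chi^2$-divergence, these steps cost at most $b_s^2/(cn_s)$ in total. Choose the $n_s$ to make this summable, and apply Theorem 3.3.

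For 2, let $p_s$ alternate between the two measures of part 1. For 3, take $Y=\mathbb N$ and a strictly positive $q_0$. For $s\ge1$, let $p_s$ be $\varepsilon q_0$ plus an atom of mass $1-\varepsilon$ at $s$. ∎

### 3.3 Dykstra's Procedure and Binary Features

Dykstra's procedure [7] divides the current iterate, before projecting onto $C_i$, by the density ratio that the previous projection onto $C_i$ produced.

**Corollary 3.5.** *On the instances above, Dykstra's procedure produces the iterates $Q_t$ of (2). It therefore fails in the same ways.*

*Proof.* In both constructions, $\log(dQ_t/dQ_{t-1})$ is a constant plus a finite combination of features of the family being visited. Suppose inductively that the logarithm of the stored ratio for that family also has this form; initially it is zero. Then the log-density of $Q_t$ with respect to the corrected measure has this form too. By Lemma 2.2 the projection is $Q_t$, and the newly stored ratio again has the required form. ∎

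Real-valued features are not essential to the failure.

**Corollary 3.6.** *Each instance above lifts to $X\times[0,1)$ so that every constraint states that some event has probability $1/2$. The iterates and the solution become $Q_t\otimes\mathrm{Leb}$ and $P^*\otimes\mathrm{Leb}$.*

*Proof.* Rescale the features of $L_i$ so that $|g|\le1/2$, and include the zero function. Require $\tilde P(F)=1/2$ for every measurable $F$ whose sections satisfy $\mathrm{Leb}(F_x)=1/2+g(x)$ for some feature $g$.

Let $E\subseteq X$ be measurable, and let $I,I'$ be distinct dyadic intervals of equal length. Choose a set $S$ of length $1/2$ that contains $I$ and misses $I'$. The set $X\times S$ is constrained, and so is the set obtained from it by exchanging $E\times I$ for $E\times I'$. Hence $\tilde P(E\times I)=\tilde P(E\times I')$, which gives $\tilde P=P\otimes\mathrm{Leb}$ for some $P$.

For such a product, the constraints say exactly that $P\in L_i$. Taking products with Lebesgue measure preserves divergences, so the projections from the reference $R\otimes\mathrm{Leb}$ are as claimed. ∎

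## 4 Convergence under Weight Decay

Iteration (3) is an entropic form of Halpern's anchoring [21, 22]. The conditions $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$ come from his work on nonexpansive maps in Hilbert space. Bregman versions are known for regular generating functions on reflexive Banach spaces [23], but those hypotheses exclude entropy on $L^1$. Our argument uses only (4) and the weak compactness of entropy sublevel sets.

### 4.1 Arbitrary Convex Constraints

Write $P_{n,i}$ for the measure after the $i$th projection of sweep $n$, and put
$$
e_n=D(P^*\|S_n),\qquad \Delta_n=\sum_{i=2}^{k_n}D(P_{n,i}\|P_{n,i-1}).
$$

**Lemma 4.1.** *Under (1), iteration (3) is well defined, and every $e_n$ is finite. With the convention $0\cdot\infty=0$,*
$$
e_n\le(1-\lambda_n)e_{n-1}+\lambda_n\big(V-D(P_{n,1}\|R)\big)-\Delta_n. \tag{11}
$$

*Proof.* For every probability measure $P$,
$$
D(P\|G_n)=\lambda_nD(P\|R)+(1-\lambda_n)D(P\|S_{n-1})+\log\zeta_n. \tag{12}
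$$
We have $e_0=V<\infty$. If $e_{n-1}$ is finite, then so is $D(P^*\|G_n)$. Theorem 2.1 then gives the existence of each projection in the sweep, together with
$$
e_n\le D(P^*\|G_n)-D(P_{n,1}\|G_n)-\Delta_n .
$$
Expand both divergences by (12) and discard the nonpositive term $-(1-\lambda_n)D(P_{n,1}\|S_{n-1})$. ∎

**Theorem 4.2 (Convergence).** *Consider finitely or countably many constraint sets on any measurable space, and assume (1). If $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then $D(P^*\|S_n)\to0$. In particular, $S_n\to P^*$ in total variation.*

*Proof.* Fix $\eta>0$. We claim that, for all large $n$,
$$
\lambda_n\big(V-D(P_{n,1}\|R)\big)-\Delta_n\le\eta\lambda_n. \tag{13}
$$
Otherwise there is a subsequence along which $\lambda_n>0$ and
$$
D(P_{n,1}\|R)\le V-\eta,\qquad \Delta_n\le\lambda_nV\to0 .
$$
All iterates are absolutely continuous with respect to $R$, and we identify them with their densities. The entropy bound makes the $P_{n,1}$ uniformly integrable. By the Dunford–Pettis theorem, a further subsequence converges weakly in $L^1(R)$ to a probability density $P$. Entropy sublevel sets are convex and norm closed, hence weakly closed, so $D(P\|R)\le V-\eta$.

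Fix $i$. For large $n$ we have $k_n\ge i$, and Pinsker's inequality gives
$$
d_{\rm TV}(P_{n,i},P_{n,1})\le(i-1)\sqrt{\Delta_n/2}\to0 .
$$
Thus $P_{n,i}\to P$ weakly as well. The densities in $C_i$ form a convex, norm-closed set, so $P\in C_i$. Therefore $P\in C$, which contradicts the definition of $V$. This proves (13).

By (11) and (13), $(e_n-\eta)_+\le(1-\lambda_n)(e_{n-1}-\eta)_+$ for all large $n$. Since $\sum_n\lambda_n=\infty$, it follows that $\limsup_ne_n\le\eta$. Let $\eta\to0$. ∎

### 4.2 A Dimension-Free Rate

Bounded dual potentials make the compactness step quantitative. Write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

**Theorem 4.3 (Rate).** *Let $k$ be finite. Suppose $\log(dP^*/dR)=V+\sum_{i=1}^k\varphi_i$, where each $\varphi_i$ is bounded and $\int\varphi_i\,dP\ge0$ for all $P\in C_i$. Put*
$$
s_j=\sum_{i=j}^k\operatorname{osc}\varphi_i,\qquad \Gamma=\sum_{j=2}^ks_j^2 .
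$$
*With $\lambda_n=2/(n+1)$, every $n\ge1$ satisfies*
$$
D(P^*\|S_n)\le\frac{\Gamma}{2(n+1)} .
$$

For linear families, the hypothesis holds whenever $\log(dP^*/dR)$ is a constant plus a finite combination of features. In particular, it holds in Theorem 3.1.

*Proof.* Let $d_j=D(P_{n,j}\|P_{n,j-1})$. We have
$$
D(P_{n,1}\|R)=D(P_{n,1}\|P^*)+V+\sum_i\int\varphi_i\,dP_{n,1},
$$
and $\int\varphi_i\,dP_{n,i}\ge0$ for each $i$. The triangle inequality and Pinsker's inequality therefore give
$$
V-D(P_{n,1}\|R)\le\sum_{i=2}^k\operatorname{osc}\varphi_i\;d_{\rm TV}(P_{n,1},P_{n,i})\le\sum_{j=2}^ks_j\sqrt{d_j/2}.
$$
Since $\lambda s\sqrt{d/2}-d\le\lambda^2s^2/8$, inequality (11) yields
$$
e_n\le(1-\lambda_n)e_{n-1}+\lambda_n^2\Gamma/8 .
$$
For the stated schedule, this implies $n(n+1)e_n\le(n-1)n\,e_{n-1}+\Gamma/2$. Summing over $n$ proves the bound. ∎

### 4.3 The Exact Condition on the Schedule

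Two subspaces of a Hilbert space need no anchoring. For I-projections, two linear families already require as much decay as arbitrary convex sets.

**Theorem 4.4 (Characterization of schedules).** *For a sequence $\lambda_n\in[0,1]$, the following are equivalent.*

1. *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.*
2. *$D(P^*\|S_n)\to0$ on every instance satisfying (1).*
3. *$S_n\to P^*$ in total variation for every pair of linear families on an at most countable space such that $\log(dP^*/dR)$ is a constant plus a finite combination of features.*

*Proof.* Theorem 4.2 shows that 1 implies 2, and Pinsker's inequality shows that 2 implies 3. Assume 3.

First take $X=\{1,2,3\}$, $L_1=\{p_1=p_2\}$, $L_2=\{p_2=p_3\}$, and $R\propto(1,1,e)$. Then $P^*$ is uniform. Each projection replaces two weights by their geometric mean and normalizes. Since $S_{n-1}\to P^*$, the weights of $S_n$ are proportional to $(1,e^{\lambda_n/2},e^{\lambda_n/2})$, up to factors tending to one. Since also $S_n\to P^*$, we obtain $\lambda_n\to0$.

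Now suppose $\sum_n\lambda_n<\infty$. A sweep with $\lambda_n=1$ restarts the iteration from $R$, and there are only finitely many such sweeps. If there are any, we begin at the last one and replace its decay by zero, which leaves the later iterates unchanged. We may thus assume $\pi:=\prod_n(1-\lambda_n)>0$.

Use the model of Section 3.1 with $a=1/\pi$ and $\varepsilon=1/2$. Lemma 3.2 gives $\theta_0^t\ge1/2$ for all $t$. Hence
$$
\frac{S_n(v_0)}{S_n(u_0)}=2e^{2\theta_0^{2n}}\ge2e,
\qquad\text{whereas}\qquad
\frac{P^*(v_0)}{P^*(u_0)}=2 .
$$
This contradicts 3. ∎

## 5 Examples

### 5.1 Large Finite Models

The counterexample also limits what can be proved on finite spaces. Truncate the model of Theorem 3.1 to the states $u_j,v_j$ with $j\le J$, where $J\ge2$. Set $m(u_J)=2^{-J}$ and $g_J=M_J\mathbf 1_{v_J}-\mathbf 1_{u_J}$.

All features still have mean zero under $m$, and $\theta_J$ stays zero during the first $J-1$ projections. The proofs of Section 3.1 therefore apply to those projections, and
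$$
d_{\rm TV}(Q_t,P^*)\ge\tfrac12-2\varepsilon\qquad\text{for all }t<J .
$$
The potentials are $\varphi_1=0$ and $\varphi_2=-ag_0$, whose oscillations do not depend on $J$. Thus cyclic projection has no convergence rate that depends only on these oscillations. On the same instances, Theorem 4.3 gives, for every $J$,
$$
D(P^*\|S_n)\le\frac{a^2(1+M_1)^2}{2(n+1)} .
$$

### 5.2 Density Approximation from One-Dimensional Marginals

Let $F$ be a distribution on $\mathbb R^d$ with $D(F\|R)<\infty$, and let $\omega_1,\omega_2,\dots$ be dense in the unit sphere. Let $C_i$ require that $\langle\omega_i,x\rangle$ have the same law as under $F$. Projection onto $C_i$ multiplies the density by a ratio of one-dimensional marginals. This is the update used in projection pursuit density estimation [24, 25].

Characteristic functions are continuous, so $\bigcap_iC_i=\{F\}$. Theorem 4.2 with $k_n=n$ and $\lambda_n=1/n$ gives $D(F\|S_n)\to0$, with no further smoothness or tail assumption. The directions here are fixed in advance, so the statement does not cover their greedy selection.

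## 6 Conclusions and Future Work

Csiszár's convergence theorem does not extend to infinite sample spaces, even for two linear families with bounded features and bounded dual potentials. Dykstra's correction does not help. Subject to density bounds, a marginal of the iterates can follow any path whose successive divergences are summable. Vanishing, nonsummable weight decay restores convergence for all closed convex constraints under (1), and no other schedule in (3) does so.

Our counterexamples do not consist of marginal constraints, so they make no claim about Sinkhorn's algorithm without decay. It would be useful to know which structured families, such as martingale constraints, can exhibit the failure. We have also not determined whether the rate in Theorem 4.3 is optimal, or how the schedule should be chosen when the projections are estimated from samples.
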